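\documentclass[nonacm,sigconf]{acmart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\setcopyright{none}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Lower Bounds for the Exact Percolation Centrality of Sparse Networks through Least Common Multiples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of computing the percolation centrality of a graph exactly. De Lima, da Silva and Vignatti list as open whether this can be done in $\bigO(n^{3-c})$ time, even for sparse graphs. We prove unconditionally that it cannot, if each value must be written as a fraction of binary integers by a machine with $\bigO(\log n)$-bit words. We construct undirected unweighted graphs of maximum degree 6 in which, for almost all 0/1 percolation states, a third of the vertices have denominators of $\Omega(n^3)$ bits. In the same graphs, every betweenness centrality has only $\bigO(\log n)$ bits. For each bound $21\le D\le n$ on the vertex-diameter, we show that the worst-case output length for 0/1 states is $\Theta(n^3D\log(en/D))$ and is attained by sparse graphs. For polynomially bounded integer weights, an algorithm matches this up to logarithmic factors. We also show that the two largest centralities in a bounded degree graph can be different and yet within $2^{-\Omega(n^2/\log n)}$ of each other. Our lower bounds do not apply to unit-cost arithmetic or to estimates of fixed precision.
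\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Several centrality measures rate a vertex by the shortest paths that cross it. The \emph{betweenness centrality} of $v$ adds up, over all pairs of vertices, the proportion of their shortest paths that pass through $v$. In the \emph{percolation centrality}, introduced by Piraveenan, Prokopenko and Hossain (2013) \cite{PPH} to describe networks under a contagion, each vertex has a state and each pair is weighted by the difference of its states. Both measures are sums of up to $n^2$ fractions. This paper determines how long such a sum can be.

De Lima, da Silva and Vignatti \cite{LSV} gave a sampling algorithm for the percolation centrality, and Cruciani and Pellegrina (2025) \cite{CP} obtained stronger guarantees through importance sampling. The motivation in both works is the cost of exact computation. In \cite{LSV} it is stated as open whether $\bigO(n^{3-c})$ time suffices for some $c>0$. Sparse graphs are singled out there as a case in which the exact percolation centrality appears much more expensive than the exact betweenness centrality.

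The answer depends on how arithmetic is charged. If every operation on rational numbers costs one unit, the algorithm of Brandes (2001) \cite{Brandes} extends to the percolation centrality and takes $\bigO(nm)$ operations on connected unweighted graphs \cite{CJK}. The lower bounds that we know of concern the betweenness centrality and do not exceed $nm$. Kintali (2008) \cite{Kintali} proved an $\Omega(nm)$ bound for path-comparison algorithms. Dahlgaard and Evald (2016) \cite{DE} proved a conditional $n^{2-o(1)}$ bound for graphs of constant degree. Abboud, Grandoni and Vassilevska Williams (2015) \cite{AGV} proved a subcubic equivalence with all-pairs shortest paths when shortest paths are unique, but that problem now has a truly subcubic algorithm \cite{AV}. It is also well known that one path count can have $\Omega(n)$ bits (see, e.g., \cite{AR}). We are not aware of earlier superlinear bounds on the length of a centrality value.

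We take exact computation literally: the output is a numerator and a denominator for each vertex, and a machine word has $\bigO(\log n)$ bits. In this model we settle the question, with no complexity assumption. For states in $\{0,1\}$ and polynomially bounded integer weights, the worst-case time for all vertices is $\tilde\Theta(n^4)$, and it is $\tilde\Theta(n^3D)$ if the vertex-diameter is at most $D$, for any $21\le D\le n$. For a single vertex of a sparse graph it is $\tilde\Theta(n^3)$. The lower bounds come from the length of the output. They hold for sparse, undirected, unweighted graphs and for all but an exponentially small fraction of the 0/1 states. Exponentially large path counts are not needed for a cubic bound: in dense graphs it holds already at vertex-diameter 4, where every count is at most $n^2$.

We also make the comparison between the two measures precise. On our graphs of maximum degree 6, the exact betweenness centrality takes linear time and the exact percolation centrality takes $\Omega(n^4/\log n)$ time. On the other hand, the worst-case output lengths of the two measures over sparse graphs have the same order. Finally, approximations that are fine enough to separate different centralities can still need $\Omega(n^3/\log n)$ bits in total, even when a single vertex is percolated.

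Our main tool is that, in any undirected graph, random states prevent the fractions from cancelling. The length of the percolation centrality is therefore governed by a least common multiple, which we bound in explicit graphs. Several ingredients are classical. The non-cancellation step is the argument for the minimum distance of Reed--Muller codes of order two \cite{MS}. The bound for consecutive integers is of the kind used by Nair \cite{Nair}, and taking differences of exponents modulo a prime is familiar from work such as that of Matthews \cite{Matthews}. Qian and Wang \cite{QW} used high-order differences to build tiny sums of square roots, and in Section~\ref{sec:precision} we realize a difference of this type with path counts.

\section{Preliminaries}
\label{sec:prelim}

This section fixes the notation and collects the known results that we use. We write $\lg$ for $\log_2$. The symbols $\tilde\bigO$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.

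\subsection{Graphs and Percolation Centrality}

A graph $G=(V,E)$ is simple, has $n$ vertices and $m$ edges, and may be directed or have positive weights. All graphs that we construct are connected, undirected and unweighted. Let $\sigma_{uw}$ be the number of shortest paths from $u$ to $w$, and let $\sigma_{uw}(v)$ count those that have $v$ as an internal vertex. Put $\phi_{uw}(v)=\sigma_{uw}(v)/\sigma_{uw}$, or $\phi_{uw}(v)=0$ if there is no path. The \emph{vertex-diameter} $diam(G)$ is the largest number of vertices on a shortest path. The (unnormalized) betweenness centrality is $bc(v)=\sum_{(u,w)\in V^2}\phi_{uw}(v)$.

Each vertex $v$ has a state $x_v\in[0,1]$. The states are \emph{binary} if $x\in\{0,1\}^V$, and \emph{random} if $x$ is uniform in $\{0,1\}^V$.

\begin{definition}[Percolation Centrality, see \cite{LSV}]
Let $R(z)=\max\{z,0\}$, and let
\begin{align*}
F_v(x)&=\sum_{(u,w)\in V^2}\phi_{uw}(v)R(x_u-x_w),\\
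T_v(x)&=\sum_{(u,w)\in (V\setminus\{v\})^2}R(x_u-x_w).
\end{align*}
The \emph{percolation centrality} of $v$ is
\[p(v)=\frac{F_v(x)}{n(n-1)T_v(x)}.\]
If $T_v(x)=0$, then $F_v(x)=0$ and we set $p(v)=0$.
\end{definition}

The factor $n(n-1)$ is absent from \cite{PPH,CP}. Our results hold with or without it.

An unweighted graph is \emph{layered} if its vertices are divided into numbered layers and the ends of each edge lie in equal or consecutive layers. A path is \emph{monotone} if each of its edges advances one layer. We will often use the following fact: if there is a monotone path from $u$ to $w$, then the shortest paths from $u$ to $w$ are exactly the monotone ones.

A \emph{bundle of width $k$} between $y$ and $y'$ consists of $k$ new \emph{middle} vertices, each adjacent to $y$ and $y'$. It advances two layers. A \emph{chain} is a sequence of \emph{joints} in which consecutive joints are connected by bundles. The number of monotone paths through a chain is the product of its widths.

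\begin{lemma}\label{lem:count}
Let $\lambda(n,D)=D\lg(en/D)$. If $diam(G)\le D\le n$, then $\sigma_{uw}\le 2^{\lambda(n,D)}$ for all $u,w$. In particular, $\sigma_{uw}\le e^n$ in every graph.
\end{lemma}

\begin{proof}
A shortest path from $u$ visits its vertices in increasing order of distance from $u$, so it is determined by its vertex set. There are at most $\sum_{i\le D}\binom ni\le(en/D)^D$ such sets.
\end{proof}

The function $\lambda(n,D)$ increases with $D$ on $[1,n]$. Hence $\lambda(n,D)\ge\max\{D,\lg n\}$.

\subsection{Bit Complexity and Least Common Multiples}

An \emph{exact algorithm} runs on a random access machine with $\bigO(\log n)$-bit words. For each requested vertex $v$, it writes two binary integers whose ratio is $p(v)$. The fraction need not be reduced. Such an algorithm writes $\bigO(\log n)$ bits per step.

\begin{definition}
For a rational number $a$, let $\den(a)$ be the least positive integer $d$ with $da\in\mathbb Z$. The \emph{length} of $a$ is $\ell(a)=\lg\den(a)$.
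\end{definition}

Every fraction equal to $a$ has at least $\ell(a)$ bits. The denominator of an integer combination of rational numbers divides the least common multiple of their denominators. In particular, $\ell(a\pm a')\le\ell(a)+\ell(a')$. For binary states, $T_v(x)$ is an integer not larger than $n^2$, so
\begin{equation}\label{eq:norm}
\ell(F_v(x))\le\ell(p(v))\le\ell(F_v(x))+4\lg n.
\end{equation}

\begin{theorem}[see \cite{McDiarmid}]\label{thm:mcd}
Suppose that $f:\{0,1\}^n\to\mathbb R$ changes by at most $c$ when one coordinate is flipped. For uniform $x$ and $t>0$,
\[\Pr\big(f(x)\le\mathbb E[f]-t\big)\le\exp\big(-2t^2/(nc^2)\big).\]
\end{theorem}

\begin{theorem}[Chebyshev, see \cite{HW}, Chapter XXII]\label{thm:cheb}
For $K\ge2$, both $\lcm(1,\dots,K)$ and the product of the primes up to $K$ are $2^{\Theta(K)}$.
\end{theorem}

For distinct numbers $a_1,\dots,a_K$ we have the partial fraction expansion
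\begin{equation}\label{eq:pf}
\frac1{\prod_{j=1}^K(Z+a_j)}=\sum_{j=1}^K\frac{1}{(Z+a_j)\prod_{i\ne j}(a_i-a_j)}.
\end{equation}

\begin{lemma}[cf.\ \cite{Nair}]\label{lem:consecutive}
For positive integers $Z$ and $K$,
\[\lcm(Z+1,\dots,Z+K)\ge(Z/K)^K.\]
\end{lemma}

\begin{proof}
Taking $a_j=j$ in \eqref{eq:pf} gives
\[\frac{(K-1)!}{\prod_{j=1}^K(Z+j)}=\sum_{j=1}^K\binom{K-1}{j-1}\frac{(-1)^{j-1}}{Z+j}.\]
The left side is positive and at most $(K/Z)^K$. The right side becomes an integer when multiplied by the least common multiple.
\end{proof}

\section{Denominators and percolated shortest paths}
\label{sec:den}

We now relate the length of $p(v)$ to a quantity that does not involve the states. Let
\[M(v)=\lcm\{\den(\phi_{uw}(v)):(u,w)\in V^2\},\qquad L(v)=\lg M(v).\]

\begin{theorem}\label{thm:upper}
For every graph, every vertex $v$ and all binary states, $\ell(p(v))\le L(v)+4\lg n$. If $diam(G)\le D\le n$, then $L(v)\le n^2\lambda(n,D)$.
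\end{theorem}

\begin{proof}
The number $M(v)F_v(x)$ is an integer, so \eqref{eq:norm} gives the first claim. The number $M(v)$ divides the product of the nonzero path counts, so Lemma~\ref{lem:count} gives the second.
\end{proof}

A sum of fractions can have a denominator far smaller than the least common multiple of the denominators of its terms. Section~\ref{sub:cylinder} shows that this happens to the betweenness centrality. The next theorem rules it out for the percolation centrality with random states.

\begin{theorem}\label{thm:random}
Let $G$ be undirected, with all path counts at most $2^\lambda$, and let $L(v)>1$. For random states, $\mathbb E[\ell(p(v))]\ge(L(v)-1)/4$ and
\[\Pr\left(\ell(p(v))\le\frac{L(v)-1}{8}\right)\le\exp\left(-\frac{(L(v)-1)^2}{32n^3\lambda^2}\right).\]
\end{theorem}

\begin{proof}
By \eqref{eq:norm}, it suffices to prove both claims for $f(x)=\ell(F_v(x))$. Since $\phi_{uw}=\phi_{wu}$, we can write
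\[F_v(x)=\sum_{\{u,w\}}\phi_{uw}(v)\,|x_u-x_w|,\]
where the sum is over unordered pairs.

Let $M'$ be the least common multiple of the numbers $\den(2\phi_{uw}(v))$. Then $M(v)$ divides $2M'$, so $\lg M'\ge L(v)-1$. Write $M'=q_1\cdots q_r$ as a product of powers of different primes. Each $q_i$ divides $\den(2\phi_{uw}(v))$ for some pair $\{u,w\}$.

Fix $i$ and such a pair, and fix all states except $x_u$ and $x_w$. Let $F^{ab}$ be the value of $F_v$ when $x_u=a$ and $x_w=b$. A term that does not involve both $u$ and $w$ cancels in the following combination, so
\[F^{10}+F^{01}-F^{00}-F^{11}=2\phi_{uw}(v).\]
Thus $q_i$ divides the least common multiple of the four numbers $\den(F^{ab})$. Being a prime power, it divides one of them. This holds for every choice of the other states, so $q_i$ divides $\den(F_v(x))$ with probability at least $1/4$. Therefore
\[\mathbb E[f]\ge\frac14\sum_{i=1}^r\lg q_i\ge\frac{L(v)-1}{4}.\]

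Flipping one state $x_u$ changes $F_v$ by a sum $\sum_w\pm\phi_{uw}(v)$, whose length is at most $n\lambda$. Hence it changes $f$ by at most $n\lambda$. The second claim follows from Theorem~\ref{thm:mcd} with $c=n\lambda$ and $t=(L(v)-1)/8$.
\end{proof}

In particular, if $L(v)=\Omega(n^2\lambda)$ for all vertices $v$ of some set, then with probability $1-2^{-\Omega(n)}$ all of them have $\ell(p(v))=\Omega(n^2\lambda)$. To bound $L(v)$ from below, we may choose any convenient family of pairs and ignore the rest.

\section{Exact computation of the percolation centrality}
\label{sec:exact}

We first separate the percolation centrality from the betweenness centrality on graphs of bounded degree. We then show that Theorem~\ref{thm:upper} is tight for every bound $D\ge21$ on the vertex-diameter, and we finish with a matching algorithm.

\subsection{Graphs of bounded degree}
\label{sub:cylinder}

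We need $\Omega(n^2)$ path counts that have $\Omega(n)$ bits each and share few factors. The next lemma supplies suitable numbers.

\begin{lemma}\label{lem:units}
The least common multiple $M$ of the numbers $3^a2^b+1$, for $1\le a\le N$ and $12N<b\le13N$, is at least $2^{N^3}$.
\end{lemma}

\begin{proof}
Put $y_{ab}=3^a2^b+1$. For integers $|i|,|j|<N$ with $(i,j)\ne(0,0)$, let $d_{ij}$ be the absolute value of the numerator of $3^i2^j-1$ in lowest terms. Then $1\le d_{ij}<6^N$.

Let $q$ be a prime power dividing some $y_{a_0b_0}$. It is coprime to 6. If $q$ also divides $y_{ab}$ with $(a,b)\ne(a_0,b_0)$, then $3^{a-a_0}2^{b-b_0}\equiv1\pmod q$, so $q$ divides $d_{a-a_0,b-b_0}$. Different pairs $(a,b)$ give different differences. Hence, for every prime power $q$,
\[|\{(a,b):q\mid y_{ab}\}|\le\mathbf 1[q\mid M]+|\{(i,j):q\mid d_{ij}\}|.\]
Summing over the powers of each prime shows that $\prod y_{ab}$ divides $M\prod d_{ij}$. Finally, $\prod y_{ab}\ge2^{12N^3}$ and $\prod d_{ij}\le6^{4N^3}\le2^{11N^3}$.
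\end{proof}

Let $n\ge720$ be a multiple of 4, and put $H=n/4-1$ and $N=\lfloor n/120\rfloor$. The \emph{cylinder} $Y_n$ has vertices $(l,g)$, where $l\in\{0,\dots,H\}$ is the layer and $g\in\mathbb Z_4$. For $1\le l\le H$, the vertex $(l-1,g)$ is adjacent to $(l,g+s)$ for each $s\in S_l$, where
\[S_l=\begin{cases}
\{-1,0,1\},&\text{if }l\le N,\\
\{0,1\},&\text{if }l>N\text{ and }l-N\text{ is odd},\\
\{-1,0\},&\text{if }l>N\text{ and }l-N\text{ is even}.
\end{cases}\]
This graph has $n$ vertices and maximum degree 6.

\begin{theorem}\label{thm:cylinder}
The cylinder $Y_n$ has the following properties.
\begin{enumerate}
\item There is an absolute integer constant $C\ge1$ such that $C\cdot bc(v)$ is an integer for every $v$. All these integers can be computed in $\bigO(n)$ time.
\item There is a set of at least $n/3$ vertices such that, for random states, with probability $1-2^{-\Omega(n)}$ each of them has $\ell(p(v))=\Omega(n^3)$.
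\end{enumerate}
\end{theorem}

\begin{proof}
(1) Call a pair of vertices \emph{far} if their layers differ by at least 3, and \emph{near} otherwise. Each $S_l$ contains two consecutive residues, so the sum of any three of these sets is $\mathbb Z_4$. Thus every far pair is joined by a monotone path, and each of its shortest paths has exactly one vertex in every intermediate layer.

For $0<l<H$, there are $32(l(H-l)-1)$ ordered far pairs with layer $l$ strictly between them. The rotation $(l,g)\mapsto(l,g+1)$ is an automorphism, so their contribution is shared equally among the four vertices of the layer. Each receives the integer $8(l(H-l)-1)$. The two end layers receive nothing from far pairs.

For a near pair, some layer is between 3 and 5 layers away from both vertices, and exactly 3 away from one of them. The pair is therefore at distance at most 8 and has at most $6^8$ shortest paths. So $C=(6^8)!$ works. The contribution of the near pairs to $bc(v)$ depends only on a ball of constant size around $v$, and it is found in constant time.

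(2) In the ring $\mathbb Z[X]/(X^4-1)$, let
\[P=X^{-1}+1+X,\qquad Q=(1+X)(1+X^{-1}).\]
Consider a stretch of the cylinder made of $a\ge0$ steps of the first kind followed by $b\ge1$ pairs of steps of the other two kinds. The number $c_{a,b}(g)$ of monotone paths along it, from a given vertex and with displacement $g$, is the coefficient of $X^g$ in $P^aQ^b$. At the fourth roots of unity we have $P(1)=3$, $Q(1)=4$, $P(\pm\mathrm i)=1$, $Q(\pm\mathrm i)=2$ and $Q(-1)=0$. Fourier inversion gives
\[c_{a,b}(g)=\tfrac14\big(3^a4^b+2^b(\mathrm i^g+\mathrm i^{-g})\big).\]

Let $v=(N+2j,g)$ with $1\le j\le12N$ and $g\in\mathbb Z_4$. There are $48N\ge n/3$ such vertices. For $1\le a\le N$ and $12N<b\le13N$, take
\[u=(N-a,\,g+1),\qquad w=(N+2b+2,\,g+1).\]
The vertex $w$ exists because $27N+2\le H$. Then
\begin{align*}
\sigma_{uw}&=c_{a,b+1}(0)=2^b(3^a2^b+1),\\
\sigma_{uw}(v)&=c_{a,j}(-1)\,c_{0,b+1-j}(1)=3^a4^{b-1}.
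\end{align*}
Hence
\[\phi_{uw}(v)=\frac{3^a2^{b-2}}{3^a2^b+1},\]
and this fraction is in lowest terms. Lemma~\ref{lem:units} gives $L(v)\ge N^3$. Apply Theorem~\ref{thm:random} with $\lambda=n\lg e$, and take a union bound over $v$.
\end{proof}

\subsection{Graphs of small diameter}

The cylinder is long, whereas the networks of interest in \cite{LSV} are sparse and have small diameter. For these we use path counts that are consecutive integers.

\begin{theorem}\label{thm:diameter}
For all sufficiently large $n$ and all $21\le D\le n$, there is an undirected unweighted graph with $n$ vertices, at most $3n$ edges and vertex-diameter at most $D$ that has the following property. There is a set of at least $n/6$ vertices such that, for random states, with probability $1-2^{-\Omega(n)}$ each of them has
\[\ell(p(v))=\Omega(n^2\lambda(n,D)).\]
The hidden constants do not depend on $D$.
\end{theorem}

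\begin{proof}
Let $r=\lfloor\sqrt{n/41}\rfloor$ and $N=r^2$, so that $n/48\le N\le n/41$ for large $n$. Put
\[h=\min\{\lfloor(D-5)/4\rfloor,N\},\quad k=\lceil8N/h\rceil,\quad Z=k^h.\]
Then $h\ge4$ and $D/48\le h\le D/4$.

Layer 0 contains $N$ \emph{sources} $u_{a_0a_1}$ and layer $2h+2$ contains $N$ \emph{targets} $w_{a_2a_3}$, where each digit $a_i$ ranges over $\{1,\dots,r\}$. They are connected by five disjoint pieces.
\begin{itemize}
\item The \emph{trunk} is a chain of $h$ bundles of width $k$. Its first joint is adjacent to all sources and its last joint to all targets.
\item For $i\in\{0,1\}$, piece $i$ has $r$ vertices in layer 1. The $a$-th of them is adjacent to the sources with $a_i=a$, and a bundle of width $a$ connects it to a common vertex in layer 3. From that vertex, a chain of $h-1$ bundles leads to a joint adjacent to all targets. Of these bundles, $i$ have width $r$ and the others have width 1.
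\item For $i\in\{2,3\}$, piece $i$ is built in the same way, with the order of the layers reversed and the roles of sources and targets exchanged.
\end{itemize}

The trunk has at most $11N$ vertices and each other piece has at most $7N$, so there are at most $41N$ vertices in all. We reach exactly $n$ by attaching leaves to the first joint of the trunk. Every edge meets a source or target (of degree 5), a middle vertex, or a leaf. So $m\le10N+2(n-2N)\le3n$. Every vertex is within distance $h+1$ of a source or target, and any two of these are within distance $2h+2$. So the vertex-diameter is at most $4h+5\le D$.

For $u=u_{a_0a_1}$ and $w=w_{a_2a_3}$, counting monotone paths gives
\[\sigma_{uw}=Z+a_0+a_1r+a_2r^2+a_3r^3.\]
As the digits vary, these counts run through $K=N^2$ consecutive integers larger than $Z$. The function $t\mapsto(8N/t)^t$ increases on $[4,N]$, so $Z\ge(2N)^4\ge K^2$.

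Let $v$ be one of the $hk\ge8N\ge n/6$ middle vertices of the trunk. For every source $u$ and target $w$ we have $\sigma_{uw}(v)=Z/k$. Hence $M(v)Z/k$ is a common multiple of the $K$ path counts, and Lemma~\ref{lem:consecutive} gives
\[M(v)\ge\frac{(Z/K)^K}{Z}\ge Z^{K/2-1}\ge Z^{K/4}.\]
Since $k\ge8$ and $k\ge8N/h\ge2n/(3D)$, we have $k^2\ge en/D$. Thus $\lg Z=h\lg k\ge\lambda(n,D)/96$, and $L(v)=\Omega(n^2\lambda(n,D))$. Lemma~\ref{lem:count}, Theorem~\ref{thm:random} and a union bound complete the proof.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:diameter}, the worst-case total length for binary states is $\Theta(n^3D\log(en/D))$. If dense graphs are allowed, we can also locate the smallest vertex-diameter at which the output becomes cubic.

\begin{theorem}\label{thm:threshold}
For binary states, $\sum_v\ell(p(v))$ is $\bigO(n^2)$ if $diam(G)\le3$, and it is $\bigO(n^3)$ if $diam(G)\le4$. For infinitely many $n$, there is an undirected unweighted graph with $diam(G)=4$ on which this sum is $\Omega(n^3)$ with probability $1-o(1)$ for random states.
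\end{theorem}

\begin{proof}
All path counts are at most $n$ in the first case and at most $n^2$ in the second. The upper bounds follow from Theorems~\ref{thm:cheb} and~\ref{thm:upper}.

For the lower bound, let $n=5N+1$ and take the four layers
\begin{gather*}
\{u_1,\dots,u_N\},\qquad\{y_0,\dots,y_N\},\\
\{v_1,\dots,v_N,z_1,\dots,z_N\},\qquad\{w_1,\dots,w_N\}.
\end{gather*}
Make each layer a clique. Join $u_i$ to $y_0,\dots,y_i$. Join $y_0$ to every $z_l$, and join each of $y_1,\dots,y_N$ to every $v_l$. Join $w_j$ to every $v_l$ and to $z_1,\dots,z_j$.

There are $iN+j$ monotone paths from $u_i$ to $w_j$, and $i$ of them pass through a given $v_l$. Every vertex outside the last layer has a neighbor in the next layer, so all other pairs are also within distance 3. Each prime in $(N,N^2]$ equals some $iN+j$ and is larger than $i$, so it divides $M(v_l)$. Theorem~\ref{thm:cheb} gives $L(v_l)=\Omega(n^2)$. Apply Theorem~\ref{thm:random} with $\lambda=2\lg n$ and take a union bound over $l$.
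\end{proof}

The separation in Theorem~\ref{thm:cylinder} concerns one family of graphs. In the worst case, the betweenness centrality is just as long.

\begin{corollary}\label{cor:bc}
For $n$ and $D$ as in Theorem~\ref{thm:diameter}, some undirected unweighted graph with at most $3n$ vertices, at most $5n$ edges and vertex-diameter at most $D+2$ has $\sum_v\ell(bc(v))=\Omega(n^3\lambda(n,D))$.
\end{corollary}

\begin{proof}
Take the graph $G$ of Theorem~\ref{thm:diameter} and binary states for which its conclusion holds. For $t\in\{0,1,2\}$, form $G_t$ by attaching $t$ leaves to each vertex of state 1. The betweenness centrality in $G_t$ of a vertex $v$ of $G$ differs by an integer from
\[B_t=\sum_{(u,w)\in V^2}(1+tx_u)(1+tx_w)\phi_{uw}(v),\]
where $\phi$ refers to $G$. The integer accounts for the pairs that contain a leaf attached to $v$. Since $R(x_u-x_w)=x_u-x_ux_w$ and $\phi_{uw}=\phi_{wu}$, expanding gives $4F_v(x)=8B_1-3B_2-5B_0$. Therefore
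\[\ell(F_v(x))\le2+\ell(B_0)+\ell(B_1)+\ell(B_2).\]
Summing over $v$ and using \eqref{eq:norm} shows that one of the three graphs has the stated property.
\end{proof}

\subsection{Algorithm description and analysis}

Algorithm~\ref{alg:exact} evaluates the definition directly. It adds the fractions along a balanced tree, the standard technique of binary splitting, so that only a few operations involve very long integers. We use the fact that products, quotients and greatest common divisors of $B$-bit integers can be computed in $B\log^{\bigO(1)}B$ time \cite{BZ}.

\begin{algorithm}[htbp]
\SetAlgoNoLine
\SetAlgoNoEnd
\DontPrintSemicolon
\KwData{Graph $G$, binary states $x$, set $U\subseteq V$.}
\KwResult{The reduced fraction $p(v)$ for each $v\in U$.}
compute all distances $dist(u,w)$ and all counts $\sigma_{uw}$\;
\For{$v\in U$}{
 list $\sigma_{uv}\sigma_{vw}/\sigma_{uw}$ for all $u,w\ne v$ with $x_u>x_w$ and $dist(u,v)+dist(v,w)=dist(u,w)<\infty$\;
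 $F\leftarrow$ sum of the list along a balanced binary tree, without reducing fractions\;
 output $F/(n(n-1)T_v(x))$ in lowest terms, or $0$ if $T_v(x)=0$\;
}
\caption{\textsc{ExactPercolation}($G,x,U$)}
\label{alg:exact}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $G$ be directed or undirected, with positive integer weights bounded by $n^{\bigO(1)}$ and $diam(G)\le D\le n$. Algorithm~\ref{alg:exact} is exact and runs in time $\tilde\bigO((nm+n^2|U|)D)$ for nonempty $U$.
\end{theorem}

\begin{proof}
Line 3 lists exactly the nonzero terms of $F_v(x)$, so the output is correct. By Lemma~\ref{lem:count}, every path count has $\tilde\bigO(D)$ bits. Line 1 consists of $n$ runs of Dijkstra's algorithm with $\bigO(m)$ additions of counts in each \cite{Brandes}. It takes $\tilde\bigO(n(m+n)D)$ time.

Each listed fraction is at most 1. An unreduced sum of $j$ of them therefore has a numerator and a denominator of $\tilde\bigO(jD)$ bits. So each of the $\bigO(\log n)$ levels of the tree takes $\tilde\bigO(n^2D)$ time, and the same bound holds for lines 3 and 5.
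\end{proof}

\begin{corollary}\label{cor:time}
Let $21\le D\le n$, and consider graphs of vertex-diameter at most $D$ with polynomially bounded integer weights and binary states. The optimal worst-case time of an exact algorithm for all vertices is $\tilde\Theta(n^3D)$. For one given vertex of a graph with at most $3n$ edges, it is $\tilde\Theta(n^2D)$. Both lower bounds hold on undirected unweighted graphs with at most $3n$ edges, and for randomized algorithms.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:alg} gives the upper bounds. On the instances of Theorem~\ref{thm:diameter}, every correct run writes $\Omega(n^2\lambda(n,D))$ bits for each of $n/6$ vertices, at a rate of $\bigO(\log n)$ bits per step.
\end{proof}

\section{Precision needed to separate vertices}
\label{sec:precision}

To rank the vertices, one could replace the exact fractions by approximations that are fine enough to tell different values apart. We show that these can also be very long. In this section, one vertex $s$ has state 1 and all others have state 0. For $v\ne s$ we then have
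\begin{equation}\label{eq:single}
p(v)=\frac{F_v}{n(n-1)(n-2)},\qquad F_v=\sum_w\phi_{sw}(v).
\end{equation}
The product of the nonzero counts $\sigma_{sw}$ is a common denominator of all $F_v$. By Lemma~\ref{lem:count}, different centralities are therefore at least $2^{-\bigO(n^2)}$ apart. We will match this exponent up to a logarithmic factor, using a standard gadget.

\begin{lemma}\label{lem:mult}
For integers $1\le q<2^b$, there is a layered graph with $\Theta(b)$ vertices and maximum degree at most 5 that has exactly $q$ monotone paths from a start in layer $0$ to an end in layer $2b$. Every vertex except the start has a neighbor in the previous layer.
\end{lemma}

\begin{proof}
Write $q=\sum_{i\in I}2^i$ and let $i_0=\min I$. Take a chain of bundles of width 2 with joints $e_0,\dots,e_{b-1}$, and a chain of bundles of width 1 with joints $f_{i_0+1},\dots,f_b$. The joints $e_i$ and $f_i$ lie in layer $2i$. For each $i\in I$, connect $e_i$ to $f_{i+1}$ by a bundle of width 1. Exactly $2^i$ monotone paths from $e_0$ to $f_b$ use this bundle.
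\end{proof}

We call this graph a \emph{multiplier} of value $q$.

\begin{theorem}\label{thm:gap}
For infinitely many $n$, there is an undirected unweighted graph with $n$ vertices and bounded degree, with one vertex of state 1 and all others of state 0, that contains $\Omega(n)$ disjoint pairs $(v^+,v^-)$ satisfying
\[0<p(v^+)-p(v^-)\le2^{-\Omega(n^2/\log n)}.\]
One of these pairs consists of the two most central vertices.
\end{theorem}

\begin{proof}
Let $k\ge2$, $b=\lceil\lg(8k^3)\rceil$, $h=kb$ and $Z=2^h$. Connect $s$ to a vertex $z_1$ by a chain of $h$ bundles of width 2. Connect $s$ to vertices $y_1^+$ and $y_1^-$ by two paths $\Pi^+$ and $\Pi^-$ of $2h$ edges each. For $j=2,\dots,k$, add vertices $z_j,y_j^+,y_j^-$ and five multipliers, each advancing $2b$ layers:
\begin{itemize}
\item from $z_{j-1}$ to $z_j$, of value $\alpha_j=2(k+j)(j-1)^2$;
\item from $y_{j-1}^{\pm}$ to $y_j^{\pm}$, of value $\beta_j=(2j-1)j^2$;
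\item from $y_{j-1}^{\pm}$ to $y_j^{\mp}$, of value $\gamma_j=(2k+1)j^2$.
\end{itemize}
For $j=1,\dots,k$, add a vertex $t_j$ adjacent to $z_j$ and $y_j^+$, placed in the layer after theirs. Let $\tau=\Theta(kb)$ be the number of vertices so far. Finally, attach a \emph{tail}, that is, a path of $\tau$ new vertices, to the neighbor of $s$ on $\Pi^+$, and another to the neighbor of $s$ on $\Pi^-$. The degree is bounded and $n=3\tau$, so $h=\Theta(n)$ and $k=\Theta(n/\log n)$.

Every vertex other than $s$ has a neighbor in the previous layer, so the shortest paths from $s$ are the monotone ones. None of them has a vertex $t_j$ in its interior. Without the vertices $t_j$, the graph has an automorphism that exchanges the signs and fixes $s$. Let $v^+$ be one of the $2h-1$ internal vertices of $\Pi^+$, and let $v^-$ be its image. By symmetry, the end vertices other than the $t_j$ contribute the same total to $F_{v^+}$ and to $F_{v^-}$.

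Of the monotone paths from $s$ to $y_j^+$, let $c_j$ use $\Pi^+$ and let $c_j'$ use $\Pi^-$. Then $c_1=1$, $c_1'=0$ and, by symmetry,
\[c_j=\beta_jc_{j-1}+\gamma_jc'_{j-1},\qquad c'_j=\beta_jc'_{j-1}+\gamma_jc_{j-1}.\]
Put $A_j=\prod_{i=2}^j\alpha_i$, so that $\sigma_{sz_j}=ZA_j$. We have $\beta_i+\gamma_i=2(k+i)i^2$ and $\beta_i-\gamma_i=-2(k-i+1)i^2$. Adding and subtracting the recurrences gives
\[c_j+c_j'=j^2A_j,\qquad c_j-c_j'=\theta_jj^2A_j,\]
where
\[\theta_j=\prod_{i=2}^j\frac{-(k-i+1)}{k+i}=(-1)^{j-1}\frac{(k-1)!\,(k+1)!}{(k-j)!\,(k+j)!}.\]
Since $\sigma_{st_j}=ZA_j+c_j+c_j'$, it follows that
\[F_{v^+}-F_{v^-}=\sum_{j=1}^k\frac{c_j-c_j'}{\sigma_{st_j}}=\sum_{j=1}^k\frac{\theta_jj^2}{Z+j^2}.\]
Factoring $i^2-j^2=(i-j)(i+j)$ shows that
\[\prod_{1\le i\le k,\ i\ne j}(i^2-j^2)=(-1)^{j-1}\frac{(k-j)!\,(k+j)!}{2j^2}.\]
So \eqref{eq:pf} with $a_j=j^2$ yields
\[F_{v^+}-F_{v^-}=\frac{(k-1)!\,(k+1)!}{2\prod_{j=1}^k(Z+j^2)}.\]
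This number is positive and at most $(2k)^{2k}2^{-hk}=2^{-\Omega(n^2/\log n)}$. By \eqref{eq:single}, the same holds for $p(v^+)-p(v^-)$.

The two vertices that carry the tails form one of our pairs, and both have $F_v\ge\tau$. A tail vertex has $F_v\le\tau-1$. Any other vertex is internal to no shortest path from $s$ to a tail, so it also has $F_v<\tau$.
\end{proof}

Call rational estimates $\tilde p(v)$ \emph{separating} if
\[|\tilde p(v)-p(v)|<\tfrac12|p(v)-p(v')|\]
for all $v,v'$ with $p(v)\ne p(v')$.

\begin{corollary}
On the instances of Theorem~\ref{thm:gap}, all separating estimates satisfy $\sum_v\ell(\tilde p(v))=\Omega(n^3/\log n)$.
\end{corollary}

\begin{proof}
Let $g=p(v^+)-p(v^-)$ for one of the pairs. Then $0<\tilde p(v^+)-\tilde p(v^-)<2g$, so this difference has length greater than $\lg(1/(2g))$. Hence $\ell(\tilde p(v^+))+\ell(\tilde p(v^-))=\Omega(n^2/\log n)$. Sum over the $\Omega(n)$ disjoint pairs.
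\end{proof}

This corollary limits methods that rank by separating estimates. It is not a lower bound for an algorithm that outputs only the order of the vertices.

\section{Conclusion}

For binary states and polynomially bounded integer weights, writing the percolation centrality of every vertex as a fraction takes $\tilde\Theta(n^3D)$ time in the worst case, for every bound $21\le D\le n$ on the vertex-diameter. In this sense of exact computation, no $\bigO(n^{3-c})$ algorithm exists, even for sparse unweighted graphs of constant diameter. The cost reaches $\tilde\Theta(n^4)$ on graphs of bounded degree whose betweenness centrality takes linear time.

Two questions remain. For general binary states, the smallest nonzero gap between two centralities lies between $2^{-\bigO(n^3)}$ (by Theorem~\ref{thm:upper}) and $2^{-\Omega(n^2/\log n)}$ (by Theorem~\ref{thm:gap}), and we do not know the right exponent. We also do not know whether the centralities of two vertices of a sparse graph can be compared exactly in truly subcubic time, without writing either of them down.

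\end{document}
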